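# The Memory Cost of Random Arrival Order: One-Pass Lossy Compression of Fair Bits, a Strict Gap to Shannon's Rate, and Two Sharp Endpoint Laws

Claude

*Autonomous unpublished manuscript*

**Classification:** theoretical paper on persistent memory and expected Hamming loss. Program size and running time are not charged.

## Abstract

A machine receives $d$ independent fair bits once each, in uniformly random order, together with their coordinate labels. It may keep $Rd$ bits between arrivals, and it must reconstruct the word from its last state with expected Hamming distortion $D$. We study the least such rate $R_{\mathrm{ro}}(D)$ as $d\to\infty$. A prescribed order permits Shannon's rate $1-h(D)$, where $h$ is binary entropy. We prove that random order requires a strictly larger rate at every $D\in(0,1/2)$, and we determine the penalty with its leading constant at both ends.

As $\varepsilon=1-2D\to0$, the rate is $(1+o(1))\varepsilon^2\log_2(1/\varepsilon)$, which exceeds Shannon's by an unbounded factor. As $D\to0$, the excess over Shannon's rate is $(1+o(1))D\log_2\log_2(1/D)$. The converses allow arbitrary time-dependent transitions and a free shared seed. The matching machines are deterministic. The exact rate at intermediate distortions is not determined.

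## 1 The question and what was known

Rate–distortion theory prices a finished description. A system that gathers evidence must also hold everything needed to build that description. We ask whether the two costs agree when the system does not control the order of its evidence.

The starting point is the note of Theory [10]. It reads each of $d$ mechanism bits once through noise, retains $b$ bits, and answers a late coordinate query. Its Theorem 3.1 reduces this task to Hamming quantization, which is the average-case classical random access code of Ambainis et al. [1]. The asymptotic answer is Shannon's function [9],
$$R(D)=1-h(D).$$
The note separates peak from terminal memory at $d=3$ [10, Theorem 9.1]. It raises the question of reading order, and it asks for streaming results that scale with dimension [10, Sections 10 and 12].

With one reading per coordinate, a prescribed order has no asymptotic cost. The machine buffers a long block of fixed length, appends its codeword index, and reuses the buffer. Under random order, almost all long blocks remain incomplete until nearly the end. We show that no other organization of memory removes the resulting loss.

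The closest lower bounds concern coordinates observed many times. Braverman, Garg and Woodruff [3] prove a logarithmic memory bound for the majority of a long random stream, together with a direct-sum theorem. Braverman et al. [2, Theorem 1.4] extend this to several passes, when the number of streams is at most a small power of their length. Wu, Wang and Deng [12] determine the working-memory cost of Gaussian mean estimation up to constants, and find a logarithmic gap to terminal memory. Their lower bound uses a harmonic information budget, as ours does in Section 5. Here each coordinate appears only once, and the encoder is free to choose which statistics to compute.

Gaps between static and dynamic storage are also known for approximate membership [4, 5] and for retrieval with changing values [4]. Those results concern sets of keys with one-sided or zero error. They do not give a distortion curve for a word written once.

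## 2 Streaming contract and charged resources

Let $X$ be uniform on $\{0,1\}^d$, and let $\pi$ be an independent uniform permutation of the $d$ coordinates, called ports. At step $i$ the machine sees $(\pi_i,X_{\pi_i})$ and updates its state by an arbitrary table that may depend on $i$. There are at most $2^b$ states at every step. The output $F\in\{0,1\}^d$ is a function of the last state. Its distortion is $\mathbb E|X\oplus F|/d$, where $|\cdot|$ is Hamming weight.

| Resource | Treatment |
|---|---|
| Observations | One pass, with one labelled reading per port |
| Persistent memory | At most $b$ bits after every step |
| Arrival order | Unknown in advance and not given to the decoder |
| Clock, tables, scratch within a step | Free |
| Randomness | A shared seed is allowed and free |

Table 1: Memory is charged throughout the stream.

Fixing the best seed does not increase distortion, so we assume that machines are deterministic. Let $D_d^{\mathrm{ro}}(b)$ be the least distortion, and define
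$$R_{\mathrm{ro}}(D)=\inf\Big\{R:\ \limsup_{d\to\infty}D_d^{\mathrm{ro}}(Rd)\le D\Big\}.$$

This function also answers two related questions.

- **Noisy readings.** Suppose $X$ is a fair mechanism word observed through independent flips of probability $p<1/2$. The posterior identity in [10, Theorem 3.1] holds for every encoder, so the optimal prediction risk is $p+(1-2p)D_d^{\mathrm{ro}}(b)$.
- **Worst-case inputs.** A shared seed can permute the port names and mask the bits. Hence $R_{\mathrm{ro}}$ is also the optimal rate for a worst-case word and order chosen independently of a free shared seed.

We generate the order from independent uniform arrival times $T_1,\dots,T_d\in[0,1]$, which the machine does not see. Sets are identified with their indicator words. We write $\log=\log_2$ and $\varepsilon=1-2D$. Information is measured in bits except in Section 5.

## 3 Shannon's rate is unattainable at every interior distortion

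We compare two runs that differ only in some late readings. Fix a machine with distortion at most $D\in(0,1/2)$, and write its excess rate as
$$\xi=b/d-1+h(D).$$

Choose $\tau\in(0,1)$ and $\lambda\in(0,1/2]$, and put $\delta=\lambda\tau$. Let $U=\{j:T_j>1-\tau\}$ be the set of late ports. Let $V$ contain each port independently with probability $\lambda$, and set $M=U\cap V$.

Run the machine in the same order on $X'=X\oplus M$, obtaining $F'$. The two error sets are $E=X\oplus F$ and $E'=X'\oplus F'$. The mask $M$ has independent Bernoulli$(\delta)$ coordinates and is independent of $X$. Exchanging the two runs preserves their joint law with $M$.

Let $\mathcal G$ consist of $U$, the order within $U$, and the common state at time $1-\tau$.

**Lemma 3.1 (Two-run estimates).**

1. *$H(F\mid X)\le\xi d$ and $I(M;F\mid X)\le\lambda\xi d$.*
2. *$\sum_j I(X_j;\mathcal G)\le b$.*
3. *Given $\mathcal G$, the late bits $X_U$ are uniform, and $(F,F')$ is independent of the bits outside $U$. For $z\in\{0,1\}$,*
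$$\mathbb P(F_j=F'_j=z\mid\mathcal G)\ge\mathbb P(F_j=z\mid\mathcal G)^2.$$
*If $\lambda=1/2$, then $F,F'$ are conditionally independent and identically distributed.*

*Proof.* Since $H(X\mid F)\le dh(D)$,
$$H(F\mid X)=H(F)-d+H(X\mid F)\le\xi d.$$
Each indicator $U_j$ is independent of $X$ and of the other indicators. Conditioning on more of those indicators can therefore only increase $I(U_j;F\mid X)$. The chain rule gives
$$I(M;F\mid X)\le I\big((U_j)_{j\in V};F\mid X,V\big)\le\lambda\sum_j I(U_j;F\mid X,U_{<j})\le\lambda H(F\mid X).$$

For part 2, the bits are independent of each other and of the order, so $\sum_jI(X_j;\mathcal G)\le I(X;\mathcal G)\le b$.

Given $\mathcal G$, the pair $(X_U,M)$ is independent of the early bits. The outputs are one fixed function evaluated at $X_U$ and at $X_U\oplus M$. Flipping each bit with probability $\lambda$ is a symmetric operator that fixes constants and has eigenvalues $(1-2\lambda)^i\ge0$. This proves the inequality in part 3. At $\lambda=1/2$ the two arguments are independent. □

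**Theorem 3.2 (Strict separation).** *For every $D\in(0,1/2)$,*
$$\boxed{R_{\mathrm{ro}}(D)>1-h(D).}$$

*Proof.* Take $\lambda=1/2$, so $\tau=2\delta$, and suppose that $\xi\le\delta^2$. We obtain a contradiction for small $\delta$. Put $W=F\oplus F'$, and let $J$ be an independent uniform port.

*The change in output reveals little about the mask.* The expected relative weight of $X'\oplus F$ is at most $D+\delta$. Concavity gives $H(X'\mid F)\le d\,(h(D)+\delta h'(D))$, and hence $H(F\mid X')\le d\,(\xi+\delta h'(D))$. Therefore
$$I(M;W)\le I(M;F'\mid X')+H(F\mid X')\le d\,(2\xi+\delta h'(D)).\tag{1}$$

*Few output bits change.* Let $m_j=\mathbb E[(-1)^{X_j}\mid\mathcal G]$ and $g_j=\mathbb E[(-1)^{F_j}\mid\mathcal G]$. We have $m_j=0$ on $U$, and Lemma 3.1(3) gives
$$\mathbb E|m_J|\ge\mathbb E[m_Jg_J]\ge\varepsilon-\tau.$$
The function $\varphi(x)=1-h((1-x)/2)$ satisfies $\varphi''\ge1$ and $\varphi'(\varepsilon)=h'(D)/2$. Lemma 3.1(2) says that $\mathbb E\varphi(|m_J|)\le\varphi(\varepsilon)+\xi$. Expanding at $\varepsilon$ yields
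$$\mathbb E(|m_J|-\varepsilon)^2\le2\xi+\tau h'(D).$$
It follows that $\varepsilon\,\mathbb E|g_J|\ge\varepsilon-\tau-\sqrt{2\xi+\tau h'(D)}$. Thus
$$\omega:=\mathbb P(W_J=1)=\tfrac12\mathbb E(1-g_J^2)\le1-\mathbb E|g_J|\le\frac{\tau+\sqrt{2\xi+\tau h'(D)}}{\varepsilon}.\tag{2}$$

*Flipped inputs usually leave a visible trace.* Since $M$ has independent, identically distributed coordinates, any random word $A$ satisfies
$$\frac{I(M;A)}d\ge I(M_J;A_J)\ge\delta\,\mathrm{KL}\big(P_{A_J\mid M_J=1}\,\|\,P_{A_J}\big).\tag{3}$$
Take $A=E$ and use $I(M;E)\le I(M;F\mid X)\le\xi d$. Pinsker's inequality gives $\mathbb P(E_J=1\mid M_J=1)\le D+\sqrt\delta$. The same holds for $E'$. Since $W=M\oplus E\oplus E'$,
$$\mathbb P(W_J=1\mid M_J=1)\ge\varepsilon-2\sqrt\delta.$$

Now take $A=W$ in (3) and compare with (1):
$$(\varepsilon-2\sqrt\delta)\log(1/\omega)-1\le2\delta+h'(D).$$
By (2), the left side tends to infinity as $\delta\to0$. This holds uniformly in $d$, in the machine, and in $D$ on compact subsets of $(0,1/2)$. Hence $\xi>\delta^2$ for a fixed $\delta>0$ throughout a neighbourhood of $D$, which proves the theorem. □

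A near-optimal streaming machine has almost fixed its output before the last readings arrive. Its few remaining changes then reveal where the late flips occurred. A near-optimal quantizer has no room for that information.

## 4 The sharp penalty at small distortion

In this section $L=\log(1/D)$ and $\ell=\log L$.

**Theorem 4.1 (Iterated-logarithm excess).** *There is an absolute constant $C$ such that, for all sufficiently small $D$,*
$$D(\ell-2\log\ell-6)\le R_{\mathrm{ro}}(D)-(1-h(D))\le D(\ell+\log\ell+C).$$
*In particular, as $D\to0$,*
$$\boxed{R_{\mathrm{ro}}(D)=1-h(D)+(1+o(1))\,D\log\log(1/D).}$$

### 4.1 Errors committed early save fewer bits

The comparison with a noisy copy below is in the spirit of the entropy-continuity bounds of Polyanskiy and Wu [7].

*Proof of the lower bound.* Use the two runs of Section 3 with
$$\tau=DL/\ell,\qquad\lambda=1/\ell.$$
We may assume $\xi\le D\ell$. Let $K=E\cap E'$ be the set of common errors, and put $c=\mathbb E|K|/d$.

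*Most errors are common.* Write $q_j=\mathbb P(X_j=1\mid\mathcal G)$ and $p_j=\mathbb P(F_j=1\mid\mathcal G)$. For $j\notin U$, Lemma 3.1(3) gives
$$\mathbb P(j\in K\mid\mathcal G)\ge q_j(1-p_j)^2+(1-q_j)p_j^2\ge q_j(1-q_j).$$
Lemma 3.1(2) gives
$$\mathbb E\sum_{j\notin U}h(q_j)\ge d\,(h(D)-\xi-\tau).$$

With $v=q(1-q)$ we have $h(q)\le v\log(16/v)$. Indeed, for $q\le1/2$,
$$h(q)\le q\log(e/q)=(v+q^2)\log(e/q)\le v\log(e/v)+v\log(2e).$$
The function $v\log(16/v)$ is increasing and concave on $[0,1]$. Jensen's inequality therefore yields
$$c\log(16/c)\ge h(D)-\xi-\tau\ge DL(1-2/\ell).$$
At $c=D(1-3/\ell)$, the left side is at most $D(1-3/\ell)(L+5)$, which is too small once $L>5\ell$. Hence
$$c\ge D(1-3/\ell).\tag{4}$$

*Each common error saves at most about $\log(1/\delta)$ bits.* Consider the word $G=X\oplus M\oplus K$. It differs from $F'$ exactly on $E'\setminus K$, so $H(G)\le b+dh(D-c)$. By concavity,
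$$1-\frac{H(G)}d\ge h(D)-h(D-c)-\xi\ge c\log\frac{1-D}D-\xi.\tag{5}$$

Let $\beta$ be the law of $M$. Under the reference law $\mathrm{Unif}\times\beta$, the XOR of the two components is uniform. Data processing gives
$$d-H(G)\le\mathrm{KL}\big(P_{X,M\oplus K}\,\|\,\mathrm{Unif}\times\beta\big)=\mathbb E[-\log\beta(M\oplus K)]-H(M\oplus K\mid X).$$
One bit flip changes $-\log\beta$ by at most $\log(1/\delta)$. Also $\mathbb E[-\log\beta(M)]=H(M\mid X)$ and $H(M\oplus K\mid X)\ge H(M\mid X,K)$. Thus
$$d-H(G)\le cd\log(1/\delta)+I(M;K\mid X).$$
Since $K$ is a subset of $E=X\oplus F$,
$$I(M;K\mid X)\le I(M;F\mid X)+H(K\mid E)\le(\lambda\xi+D)\,d.$$
Combining these estimates with (5) gives
$$(1+\lambda)\,\xi\ge c\log\frac{\delta(1-D)}D-D.$$

Finally, substitute (4) and $\delta=DL/\ell^2$:
$$\xi\ge D\,\frac{(1-3/\ell)(\ell-2\log\ell-1)-1}{1+1/\ell}\ge D(\ell-2\log\ell-6).$$
This holds for every $d$. The bound is continuous in $D$, so it passes to $R_{\mathrm{ro}}$. □

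### 4.2 Borrowing memory from future arrivals

The matching machine postpones lossy compression until very late. Until then it saves space by storing some blocks only up to complementation. A port that has not arrived holds zero, so any later arrival in such a block reveals its orientation. The few blocks with no later arrival are repaired by standard syndrome coding [13].

*Proof of the upper bound.* Fix a small $D$, and set
$$m=\Big\lfloor\frac1{10DL}\Big\rfloor,\qquad\tau=\frac{2\ln L}m,\qquad N=\lfloor Dd\rfloor,\qquad Q=\Big\lfloor\frac d{2m}\Big\rfloor.$$
Let $n=2^k-1$ be the largest number of this form with $n\tau\le1/2$. Then
$$k=L-\ell-\log\ell+O(1),\qquad k\le L.$$
Reserve $Q$ disjoint *loan blocks* of $m$ ports and $3N$ further *code blocks* of $n$ ports. They fit because $3Nn\le d/2$ for small $D$.

Let $v$ be the word that equals $X$ on arrived ports and zero elsewhere. An arrival $(j,x)$ adds $x$ to coordinate $j$. Any $\mathbb F_2$-linear function of $v$ can therefore be updated without knowing $v$.

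Let $z\in\{0,1\}^Q$ list the first bit of $v$ in each loan block. Throughout the run, store the syndrome of $z$ for a linear code correcting $\lfloor2Q/L^2\rfloor$ errors. By the Gilbert–Varshamov bound, at most $h(4/L^2)Q+1\le Dd+1$ bits suffice.

*First phase.* For the first $\lfloor(1-\tau)d\rfloor$ steps, store:

- the word $v$ outside the loan blocks;
- each loan block up to complementation, as its $m-1$ XORs with its first bit;
- a $k$-bit arrival counter for each code block.

Since $Q\ge5DLd-1$, the total, including the syndrome, is at most
$$d-Q+3Nk+Dd+1\le d\,(1-2DL+D)+O(1).\tag{6}$$

*Switch.* Select $N$ complete code blocks, and record the selection in $3N$ bits. If fewer than $N$ are complete, enter an absorbing failure state. Replace each selected block by the $(n-k)$-bit index of its nearest Hamming codeword. This makes at most one error per selected block. Erase the counters, and expand each loan block to either of its two $m$-bit representatives.

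*Second phase.* On an arrival $(j,x)$, first check whether $j$ lies in a loan block and has stored bit one. If so, complement that block. Then write $x$ at $j$ and update the syndrome. Selected code blocks receive no further arrivals. The memory used is at most
$$d-Nk+3N+Dd+O(1)=d\,(1-D(k-4))+O_D(1),\tag{7}$$
which exceeds (6) for large $d$.

*Correctness.* Just before port $j$ arrives, the true bit $v_j$ is zero. Every loan block with a second-phase arrival is therefore stored exactly. Each other loan block is either exact or complemented.

As $d\to\infty$, the events that any fixed collection of ports arrive in the second phase become independent, each with probability $\tau$. By Chebyshev's inequality, two fractions converge in probability:

- the fraction of complete code blocks at the switch tends to $(1-\tau)^n\ge1/2$;
- the fraction of loan blocks with no second-phase arrival tends to $(1-\tau)^m\le L^{-2}$.

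With probability $1-o(1)$, the switch succeeds and the syndrome identifies every complemented block. The decoder then makes at most $N\le Dd$ errors. Hence $R_{\mathrm{ro}}(D)\le1-D(k-4)$ by (7). The upper bound follows from $h(D)=DL+O(D)$. □

## 5 A converse at small rate

Information in this section is measured in nats. Put
$$B=b\ln2,\qquad r=B/d,\qquad\Lambda=\ln(1/r),\qquad\eta=\Lambda^{-3}.$$
We assume that $r$ is positive and below a small absolute constant. The letter $C$ denotes absolute constants.

We use the Donsker–Varadhan inequality in the following form. If $\Psi$ is bounded and $\mathbb E[e^{\Psi(A,z,\mathcal C)}\mid\mathcal C]\le1$ for every fixed $z$, then
$$\mathbb E\,\Psi(A,Z,\mathcal C)\le I(A;Z\mid\mathcal C).\tag{8}$$

Write $Y_j=(-1)^{X_j}$ and $f_j=(-1)^{F_j}$. Let $\mathcal F_t$ record the ports, times and values that have arrived by time $t$. Let $S_t$ be the state at that time, and let $U_t=\{j:T_j>t\}$. The vector martingale
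$$g_t=\mathbb E[f\mid\mathcal F_t]\in[-1,1]^d$$
is a function of $(S_t,U_t)$. Define
$$\iota(s,t)=H(f\mid\mathcal F_s)-H(f\mid\mathcal F_t).$$
This quantity is nonnegative and additive over adjacent intervals, and $\iota(0,1)\le B$.

For a vector $w$ indexed by ports, define two averages:
$$P_{s,u}w=\frac1{(u-s)d}\sum_{j:\,s<T_j\le u}w_j,\qquad\mu_sw=\frac1{(1-s)d}\sum_{j\in U_s}w_j.$$
Both have expected total weight one. If $w$ is $\mathcal F_s$-measurable, then $\mathbb E P_{s,u}w=\mathbb E\mu_sw$. Functions of vectors are applied coordinatewise.

### 5.1 Movement at the arriving ports

The next lemma shows that $g$ moves hardly more at recently arrived ports than at typical waiting ports. Its proof adapts the sampling argument behind margin bounds [8], a form of Maurey's empirical method.

**Lemma 5.1 (Variance transfer).** *Let $0\le s<u\le t<1$ and $\Delta=g_t-g_s$. Then*
$$\mathbb EP_{s,u}\Delta^2\le(1+6\eta)\,\mathbb E\mu_s\Delta^2+\frac{C\Lambda^{11}\iota(s,t)}{(u-s)d}+Cr.$$

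*Proof.* Fix $x\in[\sqrt r,2]$, and let $q=\lceil8\ln(2/r)/(\eta x)^2\rceil$. Draw $f^1,\dots,f^q$ independently from the conditional law of $f$ given $\mathcal F_t$. Set
$$\widehat\Delta=\frac1q\sum_if^i-g_s,\qquad K=\{j:|\widehat\Delta_j|>(1-\eta/2)x\}.$$
Hoeffding's inequality gives $\mathbb P(|\widehat\Delta_j-\Delta_j|>\eta x/2\mid\mathcal F_t)\le r$. The weights of both averages are $\mathcal F_t$-measurable, so
$$\mathbb EP_{s,u}\mathbf 1_{\{|\Delta|>x\}}\le\mathbb EP_{s,u}\mathbf 1_K+r,\qquad\mathbb E\mu_s\mathbf 1_K\le\mathbb E\mu_s\mathbf 1_{\{|\Delta|>(1-\eta)x\}}+r.$$

Let $A$ be the set of ports arriving in $(s,u]$. Conditional independence of the copies gives
$$I(A;f^1,\dots,f^q\mid\mathcal F_s)\le qH(f\mid\mathcal F_s)-qH(f\mid\mathcal F_t)=q\,\iota(s,t).$$
Given $\mathcal F_s$, each port of $U_s$ belongs to $A$ independently with probability $(u-s)/(1-s)$. Thus (8) applies, with $Z=(f^1,\dots,f^q)$, to
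$$\Psi=\eta|A\cap K|-(e^\eta-1)(u-s)d\,\mu_s\mathbf 1_K.$$
Using $e^\eta-1\le\eta(1+\eta)$, we obtain
$$\mathbb EP_{s,u}\mathbf 1_{\{|\Delta|>x\}}\le(1+\eta)\,\mathbb E\mu_s\mathbf 1_{\{|\Delta|>(1-\eta)x\}}+\frac{q\,\iota(s,t)}{\eta(u-s)d}+3r.$$

Multiply by $2x$ and integrate over $[\sqrt r,2]$. The omitted range contributes at most $r$. The lemma follows from $(1+\eta)/(1-\eta)^2\le1+6\eta$ and $\int_{\sqrt r}^2 2xq\,dx\le C\Lambda^2/\eta^2$. □

### 5.2 Charging every time scale

We now sum the information that each state holds about each earlier block of readings. Accounting over pairs of times comes from [3]. Testing against increments of $g$ makes it apply to an arbitrary codebook and keeps the leading constant.

**Theorem 5.2 (Finite small-rate converse).** *There are absolute constants $r_0,C>0$ such that, for every $d$ and $b$ with $0<r\le r_0$,*
$$1-2D_d^{\mathrm{ro}}(b)\le\Big(1+\frac{C\ln\Lambda}\Lambda\Big)\sqrt{\frac{2r}\Lambda}.$$

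*Proof.* Set
$$\kappa=r\Lambda^{14},\qquad N=\lfloor(1-2\eta)/\kappa\rfloor,\qquad n=\lfloor\eta^4/\kappa\rfloor.$$
For $1\le a\le N$, let $A_a$ be the set of ports arriving in $((a-1)\kappa,a\kappa]$. For $1\le m\le n$, associate with the pair $(a,m)$ the quantities
$$s=(a-1)\kappa,\qquad t=s+m\kappa\le1-\eta,\qquad\Delta=g_t-g_s,\qquad v_{a,m}=\mathbb E\mu_s\Delta^2.$$
Let $w_{a,m}$ be the right side of Lemma 5.1 at $u=s+\kappa$. It bounds each of $v_{a,m}$, $\mathbb EP_{s,s+\kappa}\Delta^2$ and $\mathbb EP_{s,t}\Delta^2$.

*Step 1: the variance budget.* We claim that
$$W_m:=\sum_aw_{a,m}\le(1+C\eta)\,m.\tag{9}$$
Put $V_t=\mathbb E\mu_tg_t^2\in[0,1]$. The martingale property gives $v_{a,m}=\mathbb E\mu_sg_t^2-V_s$. The definitions of the averages give
$$(1-t)(\mu_s-\mu_t)=(t-s)(P_{s,t}-\mu_s).$$
Since $\mathbb E(P_{s,t}-\mu_s)g_s^2=0$,
$$v_{a,m}=V_t-V_s+\frac{t-s}{1-t}\,\mathbb E(P_{s,t}-\mu_s)(g_t^2-g_s^2)\le V_t-V_s+\frac{4m\kappa}\eta\sqrt{w_{a,m}}.$$
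The last step uses $|g_t^2-g_s^2|\le2|\Delta|$ and Cauchy–Schwarz.

Sum over $a$. The differences $V_t-V_s$ telescope to at most $m$. Since $N\le1/\kappa$ and $m\kappa\le\eta^4$,
$$\sum_av_{a,m}\le m+4\eta\sqrt{mW_m}\le m+2\eta(m+W_m).$$
Each time lies in at most $m$ of the intervals $(s,t]$, so $\sum_a\iota(s,t)\le mB$. Therefore
$$W_m\le(1+6\eta)\sum_av_{a,m}+C\eta m.$$
The last two displays prove (9).

*Step 2: information at lag $m$.* Let $\mathcal C_a$ consist of all arrival times and the readings in $A_1,\dots,A_{a-1}$. Put
$$I_{a,m}=I(Y_{A_a};S_t\mid\mathcal C_a).$$
Given $\mathcal C_a$, the signs in $A_a$ are independent and fair, and $\Delta$ is a function of $S_t$. By (8) and $\cosh x\le e^{x^2/2}$, every real $\theta$ satisfies
$$I_{a,m}\ge\mathbb E\sum_{j\in A_a}\Big(\theta Y_j\Delta_j-\frac{\theta^2}2\Delta_j^2\Big)\ge\theta\,\mathbb E\sum_{j\in A_a}Y_jf_j-\frac{\theta^2\kappa d}2\,w_{a,m}.$$
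In the linear term, $g_t$ may be replaced by $f$ because the block is $\mathcal F_t$-measurable. The contribution of $g_s$ has mean zero.

Define $\gamma=d^{-1}\mathbb E\sum_{j:\,T_j\le N\kappa}Y_jf_j$. Sum over $a$, apply (9), and optimize $\theta$:
$$\sum_aI_{a,m}\ge\frac{\gamma^2d}{2\kappa(1+C\eta)\,m}.\tag{10}$$

*Step 3: the memory budget.* For a fixed endpoint $t$, the quantities $I_{a,m}$ are distinct terms in one chain-rule expansion of information held by $S_t$. Their sum is at most $B$. There are at most $1/\kappa$ endpoints. Summing (10) over $m$ therefore gives
$$r\ge\frac{\gamma^2}{2(1+C\eta)}\sum_{m=1}^n\frac1m\ge\frac{\gamma^2(\Lambda-26\ln\Lambda)}{2(1+C\eta)}.\tag{11}$$

The ports arriving after $N\kappa$ number at most $3\eta d$ in expectation. Apply (8) to their signs as in Step 2, with $f$ in place of $\Delta$. Their contribution to $d^{-1}\mathbb E\sum_jY_jf_j$ is at most $\sqrt{6\eta r}$. Hence $1-2D_d^{\mathrm{ro}}(b)\le|\gamma|+\sqrt{6\eta r}$ for an optimal machine, and (11) completes the proof. □

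## 6 Reusable counters attain the small-rate bound

The construction shares one counter among several groups of ports. It leaves each group as soon as a threshold is reached, as in Wald's sequential test [11].

**Theorem 6.1 (Unbounded multiplicative penalty).** *As $\varepsilon\to0$,*
$$\boxed{R_{\mathrm{ro}}\Big(\frac{1-\varepsilon}2\Big)=(1+o(1))\,\varepsilon^2\log\frac1\varepsilon.}$$
*The ratio of this rate to Shannon's is $(2+o(1))\ln(1/\varepsilon)$.*

*Proof.* Fix $\zeta\in(0,1)$. At rate $(1-\zeta)\varepsilon^2\log(1/\varepsilon)$ we have $\Lambda\sim2\ln(1/\varepsilon)$. Theorem 5.2 bounds the correlation by $(\sqrt{1-\zeta}+o(1))\,\varepsilon$, uniformly in $d$. This proves the lower bound.

For the upper bound, set
$$G=\big\lceil\sqrt{\log(1/\varepsilon)}\,\big\rceil,\qquad\rho=G^{-1/3},\qquad a=\Big\lfloor\frac{1-6\rho}{G\varepsilon}\Big\rfloor,\qquad k=\lceil(1+3\rho)Ga^2\rceil.$$
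Partition the ports into units, each consisting of $G$ groups of $k$ ports. Fewer than $Gk$ ports remain, and they are negligible as $d\to\infty$.

Each unit has one counter, initially zero, and one active group. It adds the signs arriving from the active group and ignores all others. When the counter reaches $\pm a$, the unit records that sign, resets the counter, and activates the next group. The decoder answers each port with the sign of its group's last counter value, using $+$ for zero.

A unit has fewer than $2^{G+1}$ possible lists of recorded signs and fewer than $2a$ counter values. The rate is therefore at most
$$\frac{G+2+\log a}{Gk}=(1+o(1))\,\varepsilon^2\log(1/\varepsilon).$$

We next show that a unit usually finishes all its groups. Whether a sign is accepted is decided before its value is used. The accepted signs may therefore be drawn from an infinite fair sequence. Its successive exit times $\sigma_1,\dots,\sigma_G$ from $(-a,a)$ are independent, with mean $a^2$ and variance $\frac23a^2(a^2-1)$. By Chebyshev's inequality, $\sum_i\sigma_i\le(1+\rho)Ga^2$ with probability at least $1-\rho$.

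The empirical distribution function of $k$ uniform times deviates somewhere by more than $u$ with probability at most $2e^{-2ku^2}$ [6]. Take $u=\rho/(2G)$. For small $\varepsilon$, all $G$ groups stay within this deviation with probability at least $1-\rho$. On that event, group $i$ finishes within time $\sigma_i/k+\rho/G$ of its activation. When both events hold, the total time is at most
$$\frac{1+\rho}{1+3\rho}+\rho\le1.$$
Thus the unit finishes with probability at least $1-2\rho$.

Flipping an ignored reading changes neither its being ignored nor the output. Ignored readings therefore contribute zero expected correlation. The accepted readings of a group contribute the absolute value of its last counter, which is $a$ if the group finishes. The correlation per port is at least $(1-2\rho)a/k\ge\varepsilon$, as required.

The stated ratio follows from $1-h((1-\varepsilon)/2)\sim\varepsilon^2/(2\ln2)$. □

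## 7 Interpretation, scope, and unresolved questions

**Peak and terminal memory.** In the one-reading experiment of [10], the two budgets have the same asymptotic value under a prescribed order. Under random order they differ by a positive number of bits per port at every risk strictly between $p$ and $1/2$. Their ratio diverges as the risk approaches $1/2$. Since the converses allow arbitrary tables, longer code and more computation cannot close the gap.

**Two causes of the penalty.** At small rate, the state must carry information about readings at every time lag, and these costs add to a harmonic sum. At small distortion, the machine must commit most of its errors while a fraction of roughly $D\log(1/D)$ of the stream remains. Each such error saves about $\log\log(1/D)$ fewer bits than it would offline.

**Unresolved questions.** Theorem 3.2 establishes a gap at intermediate distortion but does not evaluate it. A formula for all of $R_{\mathrm{ro}}$ remains open. The theorems concern fair bits, one reading per port, and expected loss. They do not cover repeated noisy readings or several passes, and the constructions are not claimed to minimize code size or running time.
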